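# THE COMPLETE PROBLEM: CONSTRAINTS ON WHICH THE FRANK–WOLFE ALGORITHM CONVERGES FOR EVERY DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The complete (simple recourse) problem of programming under uncertainty is equivalent to

$$\text{Minimize}\quad z(x)=cx+\sum_{i=1}^m Q_i(T_ix)\qquad\text{subject to}\quad x\in K .$$

Wets solves it by a Frank–Wolfe algorithm when the demands have continuous distributions. Taking $K$ to be a polytope, we ask for which constraints this hypothesis is superfluous. With exact line search it is needed whenever $\dim K\ge2$ and $T$ is not constant on $K$. With prescribed steps that tend to zero and have infinite sum, the algorithm converges for all costs and distributions if and only if two conditions hold: each row of $T$ takes at most two values on the vertices of $K$, and any two rows that vary along a common edge take at most three pairs of values there.

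Under these conditions, the steps $1/(k+1)$ bring the $k$-th iterate within $(m/k)\operatorname{diam}K$ of an optimal solution, whatever the costs and distributions. Otherwise the algorithm fails on a problem with at most two penalized rows. If in that case $T$ is also one-to-one on $K$, the usual steps can be arbitrarily slow for a single continuous distribution.

## TABLE OF CONTENTS

I. Introduction
II. The Tree-Like Constraints
III. The Algorithm for Arbitrary Distribution Functions
IV. Where the Algorithm Fails
References
Appendix

## I. INTRODUCTION

The equivalent convex program of the complete problem [1] is

$$(1)\qquad \text{Minimize}\quad z(x)=cx+\sum_{i=1}^mQ_i(T_ix)\qquad\text{subject to}\quad x\in K,$$

where $T_i$ is the $i$-th row of $T$ and

$$Q_i(\chi)=E\{q_i^+(\xi_i-\chi)_++q_i^-(\chi-\xi_i)_+\}.$$

The demands $\xi_i$ have finite means, and $\tilde q_i=q_i^++q_i^-\ge0$. We assume that $K$ is a nonempty bounded polyhedron. We discard the rows that are constant on $K$, so that

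$$R_i=\max_K T_ix-\min_K T_ix>0 .$$

The optimal value is denoted by $z^*$ and the set of optimal solutions by $X^*$. A row is *penalized* unless $q_i^+=q_i^-=0$.

The right derivative of $Q_i$ is $-\pi_i$, where

$$(2)\qquad \pi_i(\chi)=q_i^+-\tilde q_iF_i(\chi),\qquad F_i(\chi)=\operatorname{Prob}\{\xi_i\le\chi\}.$$

This is the expected second-stage multiplier, with the convention that [1] adopts at an atom. The algorithm of [1, Section IV], a form of the Frank–Wolfe method [2], starts at some $x^0\in K$ and repeats the cycle

$$(3)\qquad\begin{aligned}&s^k=\text{a vertex of }K\text{ minimizing }[c-\pi(Tx^k)T]\,s,\\&x^{k+1}=(1-\gamma_k)x^k+\gamma_ks^k .\end{aligned}$$

A producer following (3) prices his goods by their expected marginal penalties, finds the best pure plan at these prices, and shifts a fraction of his activity to that plan. A *run* is any sequence satisfying (3), with ties broken arbitrarily.

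The cycle makes sense for every distribution, but its convergence is proved only for continuous ones. It does fail for general nonsmooth convex functions [3]. The objective (1), however, can have kinks only on level sets of the rows of $T$. We therefore ask: *for which pairs $(K,T)$ does the algorithm work for every distribution?*

In [1], $\gamma_k$ is found by exact line search. For that rule the answer is negative except in trivial cases (IV.A). We call the steps *prescribed* if they are fixed in advance, as in [4], with $\gamma_0=1$ and $0<\gamma_k\le1$. They are *admissible* if also $\gamma_k\to0$ and $\sum\gamma_k=\infty$, and *regular* if moreover $\gamma_{k+1}/\gamma_k\to1$.

With prescribed steps, $x^k$ is an average of $s^0,\dots,s^{k-1}$. The largest weight in this average is $\delta_k$, where

$$(4)\qquad \delta_1=1,\qquad\delta_{k+1}=\max\{(1-\gamma_k)\delta_k,\ \gamma_k\}.$$

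Admissible steps give $\delta_k\to0$. The usual choices $\gamma_k=1/(k+1)$ and $\gamma_k=2/(k+2)$ are regular, and give $\delta_k=1/k$ and $\delta_k=2/(k+1)$.

A row is *two-valued* if it takes exactly two values on the vertices of $K$. Two such rows *cross* if all four pairs of values occur at vertices. An edge of $K$ *changes* a row if the row is not constant on it.

(5) **Definition:** The pair $(K,T)$ is *tree-like* if every row is two-valued and no edge of $K$ changes two rows that cross.

(6) **Theorem:** *Fix $K$, $T$ and admissible steps. The following are equivalent.*

*(a) $(K,T)$ is tree-like.*

*(b) For all costs and all distributions, every run satisfies $z(x^k)\to z^*$.*

*(c) The convergence $z(x^k)-z^*\to0$ is uniform over all runs of all problems whose demands have uniform distributions and whose cost coefficients are at most 1 in absolute value.*

*When these conditions hold, every run, for any costs and distributions, satisfies for $k\ge1$ and in any norm*

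$$(7)\qquad \operatorname{dist}(x^k,X^*)\le m\,\delta_k\operatorname{diam}K,\qquad z(x^k)-z^*\le m\,\delta_k\sum_{i=1}^m\tilde q_iR_i .$$

The first bound involves no property of the objective at all.

Section II describes the tree-like pairs. Section III proves (7), hence (b) and (c), and discusses earlier work. Section IV proves the converses and shows that the failure is not confined to exceptional data.

## II. THE TREE-LIKE CONSTRAINTS

Set

$$t_i(x)=\big(T_ix-\min_{y\in K}T_iy\big)/R_i .$$

If the rows are two-valued and $v$ is a vertex, then $t(v)$ is a vector of zeros and ones. We call it the *pattern* of $v$.

### A. The rows fall into blocks

Let the rows $i$ and $j$ cross. They divide the vertices into four classes. Write $c(ab)$ for the least cost $cv$ of a vertex with $(t_i,t_j)=(a,b)$, and put

$$D(c)=c(00)+c(11)-c(10)-c(01).$$

(8) **Proposition:** *Some edge changes both rows if and only if $D(c)\ne0$ for some $c$.*

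The ends of such an edge lie in opposite classes. If $c$ is minimized exactly on that edge, then $D(c)\ne0$.

Conversely, let $D(c)\neq0$. Since $D$ is continuous, we may suppose that $c$ takes distinct values on the vertices. Replacing $t_j$ by $1-t_j$ if necessary, we may suppose that $D(c)<0$. Adding $y_it_i+y_jt_j$ to the cost changes neither $D$ nor the cheapest vertex of any class. Choose $y_i,y_j$ so that afterwards $c(00)=c(11)$ and $c(10)=c(01)$. The new cost is minimized at exactly two vertices, in the classes $00$ and $11$. They span the required edge. ∎

(9) **Proposition:** *If $(K,T)$ is tree-like, then not crossing is an equivalence relation on the rows.*

Suppose that $i$ and $j$ cross and that $l$ crosses neither. On the vertices, some value $e$ of $t_l$ forces the value of $t_i$, and some value $e'$ of $t_l$ forces the value of $t_j$. If $e\ne e'$, every vertex has $t_i$ or $t_j$ at its forced value, and one of the four classes is empty. Hence $e=e'$, and the vertices with $t_l=e$ all lie in one class.

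The cost $|t_l-e|$ is affine on $K$. Its minimum is 0 on that class and 1 on the other three, so $D\ne0$. By (8), this contradicts (5). ∎

We call the equivalence classes *blocks*. Rows of different blocks cross, so an edge changes rows of at most one block. Let block $\alpha$ have $m_\alpha$ rows, and let $P_\alpha\subset\{0,1\}^{m_\alpha}$ be the set of patterns restricted to these rows.

### B. An exchange property

Two-part partitions that pairwise do not cross correspond to edges of a tree [5], which explains our terminology. We need only the following consequence.

(10) **Proposition:** *Let $d\in\mathbb R^{P_\alpha}$ satisfy $\sum_a d_a=0$ and $d_v>0$. Then there is $u\in P_\alpha$ with $d_u<0$ such that*

$$(v_i-u_i)\sum_ad_aa_i>0\qquad\text{whenever }u_i\ne v_i .$$

Put $A_i=\{a\in P_\alpha: a_i\ne v_i\}$, and write $d(S)=\sum_{a\in S}d_a$. No $A_i$ contains $v$ and no two rows cross, so any two of these sets are nested or disjoint. For $u\in A_i$ we have

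$$\sum_ad_aa_i=\sum_ad_a(a_i-v_i)=(u_i-v_i)\,d(A_i).$$

We therefore need a point $u$ with $d_u<0$ such that $d(A_i)<0$ for every $A_i$ containing $u$.

Start from $S=P_\alpha\setminus\{v\}$, for which $d(S)<0$. The maximal sets $A_i$ properly contained in $S$, together with the points of $S$ lying in none of them, partition $S$. Some part has negative sum. If it is a set $A_i$, take it as the new $S$ and repeat. Otherwise it is a point $u$, and we stop. Every $A_i$ containing $u$ is one of the successive sets $S$. ∎

In particular, $d\neq0$ and $\sum d_a=0$ imply $\sum d_aa\ne0$. Thus $P_\alpha$ is affinely independent, $\Delta_\alpha=\operatorname{conv}P_\alpha$ is a simplex, and $|P_\alpha|\le m_\alpha+1$.

### C. The problem separates by blocks

(11) **Proposition:** *Let $(K,T)$ be tree-like. Then $t(K)=\Delta:=\prod_\alpha\Delta_\alpha$, and for each $c$ there is an affine function $\ell$ such that*

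$$\min\{cx: x\in K,\ t(x)=\theta\}=\ell(\theta)\qquad\text{for all }\theta\in\Delta .$$

Let $c(a)$ be the least cost of a vertex of pattern $a$, and let

$$H(y)=\min_{x\in K}\,[cx+y\,t(x)]=\min_a\,[c(a)+ya].$$

Three distinct vectors of zeros and ones are never collinear. So the points $y$ at which three patterns attain the minimum lie in finitely many affine subspaces of codimension two.

Suppose that exactly two patterns $a,a'$ attain it. The graph of the minimizing face of $K$ is connected, so some edge joins a vertex of pattern $a$ to one of pattern $a'$. Hence $a$ and $a'$ differ in one block only.

Now move $y$ parallel to the $j$-th axis. On almost every such line, the minimizing pattern changes only through ties of this kind, and each change alters its $j$-th coordinate. The coordinates outside the block of $j$ therefore stay constant. The minimizing pattern is the gradient of $H$, so $\partial_i\partial_jH=0$ in the sense of distributions whenever $i$ and $j$ lie in different blocks. Thus $H(y)=\sum_\alpha H_\alpha(y_\alpha)$.

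Setting the other blocks of $y$ to zero shows that $H_\alpha$ has the form $\min_{b\in P_\alpha}[c_\alpha(b)+y_\alpha b]$. Since $P_\alpha$ is affinely independent, $c_\alpha$ extends to an affine function. With $\ell=\sum c_\alpha$ we obtain

$$H(y)=\min_{\theta\in\Delta}\,[\ell(\theta)+y\theta].$$

The closed convex function $\theta\mapsto\min\{cx:x\in K,\ t(x)=\theta\}$ and the restriction of $\ell$ to $\Delta$ thus have the same conjugate. They are therefore equal, and so are their domains. ∎

### D. Examples

Suppose that $T$ is one-to-one on $K$, as in inventory problems with $T=I$. Then $(K,T)$ is tree-like exactly when $t(K)$ is a product of simplices with 0–1 vertices, in each of which no two coordinates cross. Necessity is (11). Sufficiency holds because an edge of a product moves in one factor only.

Boxes, the budget sets $\{x\ge0:\sum a_jx_j\le b\}$ with $a_j,b>0$, and the monotone sets $\{0\le x_1\le\dots\le x_n\le1\}$ are all tree-like with $T=I$.

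For an example with general $T$, let one resource be divided among activities, so that $K=\{x\ge0:\sum x_j=1\}$. Let each demand bear on the total of a group of activities. The pair is tree-like if any two groups are nested or disjoint.

The aircraft allocation problem in [1, III.A.1] is not tree-like once two types of aircraft can serve the same route, because the capacity on that route then takes at least three values at the vertices.

## III. THE ALGORITHM FOR ARBITRARY DISTRIBUTION FUNCTIONS

In this section $(K,T)$ is tree-like and the steps are prescribed. Let $\ell_i$ be the coefficients of $\ell$, and put

$$f_i(\theta_i)=\ell_i\theta_i+Q_i\big(\min_{y\in K}T_iy+R_i\theta_i\big).$$

By (11), problem (1) reduces, up to a constant, to one problem for each block:

$$(12)\qquad\text{Minimize}\quad\sum_{i\in\alpha}f_i(\theta_i)\qquad\text{subject to}\quad\theta\in\Delta_\alpha .$$

The algorithm respects this reduction. Each $s^k$ is a cheapest vertex of its pattern, so $cs^k=\ell(t(s^k))$. As $\gamma_0=1$, it follows that $cx^k=\ell(t(x^k))$ for $k\ge1$. In each block, the pattern of $s^k$ minimizes $ga$ over $a\in P_\alpha$, where

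$$g_i=\ell_i-R_i\pi_i(T_ix^k)$$

is a subgradient of $f_i$ at $t_i(x^k)$. The proofs below allow any choice of subgradient, so the convention at the atoms plays no part in them.

### A. The chosen pattern is never overweight

We describe a point of $\Delta_\alpha$ by its barycentric weights, and call the weights *optimal* if the point solves (12).

(13) **Proposition:** *Let $\theta\in\Delta_\alpha$ have weights $\lambda$, let $g_i\in\partial f_i(\theta_i)$, and let $v$ minimize $ga$ over $P_\alpha$. For any optimal weights $\mu$ there are optimal weights $\mu'$ such that*

$$\mu'_v\ge\lambda_v\qquad\text{and}\qquad\mu'_a\ge\min(\lambda_a,\mu_a)\quad\text{for all }a .$$

The optimal weights satisfying the second condition form a nonempty compact set. Choose $\mu'$ in this set with $\mu'_v$ as large as possible, and let $\eta$ be the corresponding point.

Suppose that $\mu'_v<\lambda_v$. Applied to $d=\lambda-\mu'$, (10) gives a pattern $u$ with $\mu'_u>\lambda_u$ and

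$$(v_i-u_i)(\theta_i-\eta_i)>0\qquad\text{whenever }u_i\ne v_i .$$

In $\mu'$, transfer a small weight $\varepsilon$ from $u$ to $v$. Each coordinate of $\eta$ that moves goes toward $\theta_i$ without passing it. By convexity of $f_i$,

$$f_i\big(\eta_i+\varepsilon(v_i-u_i)\big)-f_i(\eta_i)\le\varepsilon g_i(v_i-u_i).$$

The right-hand sides add up to $\varepsilon g(v-u)\le0$, so the new weights are optimal. They still satisfy the second condition, because $\mu'_u>\lambda_u$. This contradicts the choice of $\mu'$. ∎

(14) **Proposition:** *Let $\lambda^k$ be the weights of $t(x^k)$ in block $\alpha$. For each $k\ge1$ there are optimal weights $\mu^k$ with $\lambda^k_a\le\mu^k_a+\delta_k$ for all $a$.*

This is clear for $k=1$. Given $\mu^k$, let $v$ be the pattern of $s^k$ in the block, and take $\mu^{k+1}=\mu'$ from (13). Then $\lambda^k_a\le\mu'_a+\delta_k$ for all $a$. Hence

$$\lambda^{k+1}_a=(1-\gamma_k)\lambda_a^k\le\mu'_a+(1-\gamma_k)\delta_k\qquad(a\ne v),$$

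$$\lambda_v^{k+1}=(1-\gamma_k)\lambda^k_v+\gamma_k\le\mu'_v+\gamma_k .$$

The result follows from (4). ∎

### B. The error bounds

We now prove (7). In block $\alpha$, at most $|P_\alpha|-1\le m_\alpha$ patterns have $\lambda^k_a>\mu^k_a$. By (14),

$$(15)\qquad\sum_a(\lambda_a^k-\mu_a^k)_+\le m_\alpha\delta_k .$$

*The distance.* Write $x^k=E\{S\}$, where $S$ is a random vertex among $s^0,\dots,s^{k-1}$. By (15), the law of the pattern of $S$ in block $\alpha$ can be turned from $\lambda^k$ into $\mu^k$ by altering that block with probability at most $m_\alpha\delta_k$. Do this in every block. By (11), the result is again the pattern of a vertex.

Let $S'=S$ if nothing was altered, and otherwise let $S'$ be a cheapest vertex of the new pattern. Put $x^*=E\{S'\}$. Then $cx^*=\ell(t(x^*))$, and $t(x^*)$ solves (12) in every block. Hence $x^*\in X^*$, and

$$\|x^k-x^*\|\le\operatorname{Prob}\{S\ne S'\}\operatorname{diam}K\le m\delta_k\operatorname{diam}K .$$

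*The value.* In block $\alpha$, let $g$ be the subgradient at cycle $k$, and put $r_a=ga-\min_b gb\ge0$. By convexity, the error in (12) is at most

$$\sum_a(\lambda^k_a-\mu^k_a)\,r_a\le\sum_a(\lambda^k_a-\mu^k_a)_+\,r_a .$$

If $\lambda_a^k>0$, then $a$ was a minimizer for the subgradient $g'$ of an earlier cycle. Therefore

$$r_a\le\sum_{i\in\alpha}|g_i-g'_i|\le\sum_{i\in\alpha}\tilde q_iR_i .$$

Use (15) and add over the blocks. ∎

Continuity, although not needed, improves the rate.

(16) **Proposition:** *Let $(K,T)$ be tree-like and $\gamma_k=2/(k+2)$. If the $F_i$ are continuous, then $z(x^k)-z^*=o(1/k)$. If they have bounded densities, then $z(x^k)-z^*=O(1/k^2)$.*

The gradient of a differentiable convex function is constant on the set of its minimizers over $K$. Call this constant $g^*$, and let $\hat x^k$ be a point of $X^*$ nearest to $x^k$. Then

$$z(x^k)-z^*\le g^*(x^k-\hat x^k)+[\nabla z(x^k)-g^*](x^k-\hat x^k).$$

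By (7), the last term is $o(1/k)$, and it is $O(1/k^2)$ if $\nabla z$ is Lipschitz. Since $\nabla z(x^k)\to g^*$, all but finitely many $s^k$ minimize $g^*s$ over $K$, as $\hat x^k$ does. The exceptions have total weight $O(1/k^2)$ in $x^k$, which bounds the first term. ∎

### C. The dependence on $m$

Take $\gamma_k=1/(k+1)$, $T=I$ and $c=0$.

The first bound in (7) is sharp within a factor 4. Fix $k\ge m/2$, and let $K=\{x\ge0:\sum x_i\le1\}$, $q_i^\pm=1$ and $\xi_i=1/(2k)$. The coordinates of $x^k$ are multiples of $1/k$. Its distance to the optimum in the 1-norm is therefore at least $m/(2k)$, while the bound is at most $2m/k$.

In the second bound, $m$ cannot be replaced by a constant. Let $K=\{0\le x_1\le\dots\le x_m\le1\}$, $q_i^\pm=1/m$ and $\xi_i=i/(m+1)$, so that $z^*=0$ and $\sum\tilde q_iR_i=2$. Each $s^j$ is the indicator of $\{i:p_j<\xi_i\}$ for some $p_j\in[0,1)$. For $k\le m$,

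$$k\,z(x^k)=\int_0^1\big|\#\{j<k:p_j<\tau\}-k\tau\big|\,d\tau+O(1).$$

Halász [6] proved that the discrepancy function of any $m$ points in the unit square has $L^1$ norm at least an absolute positive constant times $\sqrt{\log m}$. Applied to the points $(p_j,j/m)$, $0\le j<m$, this shows that $\max_{k\le m}k\,z(x^k)$ grows at least like $\sqrt{\log m}$. We do not know the best factor.

### D. Earlier approaches

**1. Smooth objectives.** Convergence with prescribed steps goes back to Dunn and Harshbarger [4], and Nesterov [3] gives rates for Hölder gradients. Wirth, Kerdreux and Pokutta [7] obtain the rate $1/k^2$ on polytopes under growth conditions on the objective and conditions on the position of the optimum.

The result closest to the distance bound in (7) is that of Harks [8]. He obtains distance $O(1/k)$ on any polytope, for a continuously differentiable monotone operator whose Jacobian satisfies a coercivity condition at the solution. The bounds (7) restrict the polytope instead, and require neither smoothness, nor growth, nor uniqueness.

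**2. Nonsmooth objectives.** Nesterov [3] shows that using a subgradient in the Frank–Wolfe method fails for $\max(x_1,x_2)$ on a disc. The usual remedies change the subproblem [9], [10] or smooth the objective [11], [12]. Lan [11] obtains the rate $1/\sqrt k$ and shows that it is unavoidable in large dimension. This does not conflict with (7), whose constants grow with $m$. We know of no earlier characterization of the constraints on which the unmodified cycle converges.

**3. Trees and apportionment.** The exchange property (10) is the mechanism behind the special behaviour of tree-representable congestion games; see Holzman and Law-Yone [13] and Fujishige et al. [14]. On the ordinary simplex, the idea of bounding an excess by serving only those who are not above their share is familiar from sequential apportionment [15]. Propositions (13) and (14) combine these two ideas.

## IV. WHERE THE ALGORITHM FAILS

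### A. Exact line search

(17) **Proposition:** *Let $\dim K\ge2$ and $m\ge1$, and let $\gamma_k$ be chosen by exact line search. Then (b) and (c) of (6) both fail.*

Choose $\xi_0$ strictly inside the range of $T_1$ on $K$, at a distance $\rho>0$ from the set of its values at the vertices. The section $\{x\in K:T_1x=\xi_0\}$ contains two distinct points $x^0,x'$. Choose $c$ with $cx'<cx^0$.

Penalize the first row only, with $q_1^\pm=q$ and $q\rho/2>\max_{x,y\in K}c(x-y)$. Let $\xi_1$ be uniform on $[\xi_0-\eta,\xi_0+\eta]$, where $0\le\eta\le\rho/2$.

Suppose that $x^k$ lies in the slab $|T_1x-\xi_0|\le\eta$. Then $|T_1(s^k-x^k)|\ge\rho/2$, so $z$ increases strictly along the segment from $x^k$ to $s^k$ once the segment has left the slab. Thus $x^{k+1}$ is in the slab and $\gamma_k\le4\eta/\rho$. Since $Q_1$ is least at $\xi_0$, we also have $z(x^k)-z^*\ge cx^k-cx'$.

For $\eta=0$ the algorithm never moves, so (b) fails. For fixed $k$, the lower bound tends to $cx^0-cx'>0$ as $\eta\to0$. Multiplying all costs by a positive constant does not alter the runs, so (c) fails too. ∎

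### B. The constraints are not tree-like

When the steps are prescribed and $x^0$ is fixed, only finitely many points can be the $k$-th iterate, whatever the costs and distributions. Let $X_k$ be the set of these points. Call a number *unattainable* for row $i$ if it lies outside the countable set $\bigcup_kT_iX_k$.

(18) **Proposition:** *Let the steps be prescribed, and suppose that $(K,T)$ is not tree-like. There are a starting vertex, a number $\varepsilon>0$, and a problem with deterministic demands and at most two penalized rows, such that every run satisfies $z(x^k)\ge z^*+\varepsilon$ for all $k$. For each $N$, the demands can be replaced by uniformly distributed ones so that $z(x^k)\ge z^*+\varepsilon/2$ for $k\le N$.*

*Case 1. Some row $i$ is not two-valued.* Let $w$ be a vertex at which $T_i$ is neither least nor greatest. Choose $c$ and $\varepsilon$ with $cv\ge cw+2\varepsilon$ for all other vertices $v$, and start at one of these.

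Penalize row $i$ only, with $q_i^\pm=q$ so large that $w$ minimizes neither $c+qT_i$ nor $c-qT_i$. Choose an unattainable demand $\xi_i$ with $q|\xi_i-T_iw|\le\varepsilon$. The vertex $w$ is never selected, so

$$z(x^k)\ge cx^k\ge cw+2\varepsilon\ge z(w)+\varepsilon .$$

*Case 2. All rows are two-valued, and an edge changes two crossing rows $i,j$.* By (8), there is a cost $c$ with $D(c)\ne0$ that takes distinct values on the vertices. The cheapest vertices of the four classes form two opposite pairs. Name them $u,u'$ and $w,w'$ so that

$$c(u+u')-c(w+w')=|D(c)|.$$

Choose penalties and deterministic demands so that

$$z(x)=cx+q\,|t_i(x)-p_i|+q\,|t_j(x)-p_j|,\qquad q>\max_{x,y\in K}c(x-y).$$

If $p_i=p_j=\frac12$, then $z\ge c(u+u')/2$ on the segment $[u,u']$, while $z^*\le c(w+w')/2$. The gap is at least $|D(c)|/2$.

Start at $u$, and take instead $p_i=t_i(y)$ and $p_j=t_j(y)$, where $y\in[u,u']$ is close to the midpoint. We can choose $y$ so that both demands are unattainable and the gap is still at least $\varepsilon=|D(c)|/4$. At a point of $[u,y)$, the penalties force $s^k$ into the class opposite to that of $u$, so $s^k=u'$. At a point of $(y,u']$ they force $s^k=u$. The run never reaches $y$, so it never leaves the segment.

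In both cases, replace each penalized demand by a uniform variable on a short interval around it that misses $T_i(X_0\cup\dots\cup X_N)$ for its row $i$. The multipliers at these points do not change, and $z$ changes uniformly by as little as we wish. The distributions of the other demands are immaterial. ∎

After the costs are scaled, (18) contradicts both (b) and (c). This completes the proof of (6).

### C. What the algorithm computes instead

Case 2 used a special start and specially related demands. With regular steps neither is needed.

(19) **Proposition:** *Let the steps be regular. Suppose that the rows $1,\dots,r$ are two-valued and that all $2^r$ patterns of these rows occur. Let $c(a)$ be the least cost of a vertex of pattern $a$, and let*

$$z(x)=cx+q\sum_{i=1}^r|t_i(x)-p_i|,\qquad q>\max_{x,y\in K}c(x-y),$$

*where $p\in(0,1)^r$ and $1,p_1,\dots,p_r$ are linearly independent over the rationals. Then $z^*$ is the minimum of $E\{c(A)\}$ over all random patterns $A$ with mean $p$. Every run, from every starting point, satisfies*

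$$z(x^k)\to E\{c(A^\circ)\},$$

*where $A^\circ$ is the random pattern with mean $p$ and independent coordinates.*

Any $x\in K$ is the mean of a random vertex. Its pattern can be given mean $p$ by altering it with probability at most $\sum|t_i(x)-p_i|$. By the choice of $q$, the penalty saved is at least the cost incurred. This gives the formula for $z^*$.

For the same reason, $s^k$ is a cheapest vertex of the pattern $a^k$ defined by

$$a_i^k=1\iff t_i(x^k)<p_i .$$

By (21), proved in the Appendix, the weights of the patterns in $x^k$ converge to the law of $A^\circ$. Hence $cx^k\to E\{c(A^\circ)\}$ and the penalties tend to zero. ∎

The limiting error is thus the difference between the independent coupling and the best one, the kind of correlation gap studied in [16]. For $r=2$, $E\{c(A)\}$ is an affine function of $\operatorname{Prob}\{A=11\}$ with slope $D(c)$, and independence lies in the interior of the possible range. So whenever $D(c)\ne0$, the algorithm fails from every starting point for almost every $p\in(0,1)^2$.

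For instance, on $\{x\ge0:x_1+x_2+x_3+x_4=1\}$ take

$$z(x)=x_4+2|x_2+x_4-p_1|+2|x_3+x_4-p_2|,\qquad p_1,p_2>0,\quad p_1+p_2<1 .$$

The optimal value is 0, but $z(x^k)\to p_1p_2$ for almost every such $p$.

### D. A single continuous distribution

In (18), the continuous distribution depends on $N$. When $T$ is one-to-one, one distribution can defeat any given rate.

(20) **Proposition:** *Let the steps be regular and $T$ one-to-one on $K$, and suppose that $(K,T)$ is not tree-like. Take $c=0$ and $q_i^\pm=1$. For every $x^0\in K$ and every sequence $\varepsilon_k\to0$, there are demands with densities such that every run from $x^0$ satisfies $z(x^k)-z^*>\varepsilon_k$ for infinitely many $k$.*

We may suppose that $\varepsilon_k$ is strictly decreasing and less than 1. We first choose a set $J$ of rows, a compact set $C\subset K$ and a point $x^*\in K\setminus C$, following the two cases of (18).

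*Case 1.* Let $J=\{i\}$, and let $C$ be the convex hull of the vertices other than $w$. Choose $x^*\notin C$ near $w$, with $T_ix^*$ unattainable.

*Case 2.* Let $J=\{i,j\}$, and fix an edge that changes both rows. Let $C$ be the set of averages of vertices that give weight at least $\frac14$ to the vertices off this edge. The midpoint of the edge is not in $C$. The map $(t_i,t_j)$ sends $K$ onto the unit square, so it sends each neighbourhood of the midpoint in $K$ onto a set with interior points.

We can therefore choose $x^*\notin C$ such that $T_ix^*$ and $T_jx^*$ are unattainable, and such that $p_i=t_i(x^*)$ and $p_j=t_j(x^*)$ lie in $(0.4,0.6)$, with $1,p_i,p_j$ linearly independent over the rationals.

In either case, choose $d_k$ decreasing strictly to zero so that

$$|T_lx-T_lx^*|\ge d_k\qquad\text{for }x\in X_k,\ l\in J .$$

Make every $\xi_l$ symmetric about $T_lx^*$. For $l\notin J$, let it be uniform on an interval containing $T_lK$. For $l\in J$, let

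$$2F_l(T_lx^*+d_k)-1=\varepsilon_k^{1/4},$$

interpolate linearly, and continue linearly beyond $T_lx^*+d_0$ until $F_l$ reaches 1. All these distributions have densities. Since $Q_l'=2F_l-1$, each $Q_l$ is least only at $T_lx^*$. As $T$ is one-to-one on $K$, the point $x^*$ is the only optimal solution.

Suppose that $z(x^k)-z^*\le\varepsilon_k$ for all large $k$. Then $x^k\to x^*$. For $l\notin J$ the function $Q_l$ is quadratic on $T_lK$, so

$$|\pi_l(T_lx^k)|=O(\varepsilon_k^{1/2})\quad(l\notin J),\qquad|\pi_l(T_lx^k)|\ge\varepsilon_k^{1/4}\quad(l\in J).$$

For large $k$, the rows in $J$ therefore dominate the linear program in (3).

In Case 1, $T_i$ is least or greatest at $s^k$, so $s^k\ne w$. The weight of $w$ in $x^k$ tends to zero, and $x^*\in C$.

In Case 2, for $l\in J$, we have $t_l(s^k)=1$ exactly when $t_l(x^k)<p_l$. By (21), each of the two classes that miss the edge has limiting weight greater than $0.16$. Hence $x^k\in C$ for large $k$, and again $x^*\in C$.

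Both conclusions contradict the choice of $x^*$. ∎

### E. Summary

With exact line search, the continuity assumption of [1] is needed except in trivial cases. With admissible prescribed steps, it is superfluous exactly for the tree-like pairs, and there the usual steps give the rate $1/k$ for every distribution. For every other pair, one or two rows suffice to defeat the algorithm.

## APPENDIX

We prove the statement used in (19) and (20). The argument is Weyl's, applied to a perturbed rotation of the torus.

(21) **Proposition:** *Let the steps be regular, and let $p\in(0,1)^r$ with $1,p_1,\dots,p_r$ linearly independent over the rationals. Suppose that*

$$\theta^{k+1}=(1-\gamma_k)\theta^k+\gamma_ka^k,\qquad a^k\in\{0,1\}^r,$$

*and that, for all large $k$, $a_i^k=1$ exactly when $\theta_i^k<p_i$. Then the total weight of a pattern $a$ among $a^0,\dots,a^{k-1}$ in the average $\theta^k$ tends to $\prod_ip_i^{a_i}(1-p_i)^{1-a_i}$.*

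Put $u^k=(\theta^k-p)/\gamma_k$ and $\rho_k=\gamma_k/\gamma_{k+1}$. Then $\rho_k\to1$ and

$$(22)\qquad u^{k+1}=\rho_k\,[(1-\gamma_k)u^k+a^k-p].$$

Fix $i$ and $0<\varepsilon<\min(p_i,1-p_i)$, and let $I_\varepsilon=[-p_i-\varepsilon,\ 1-p_i+\varepsilon]$. If $k$ is large and $u_i^k\in I_\varepsilon$, then the $i$-th coordinate of the bracket in (22) lies in $[-p_i,1-p_i]$, whichever sign $u_i^k$ has. Hence $u_i^{k+1}\in I_\varepsilon$.

The sequence $a_i^k$ is not eventually constant. If it were, $\sum\gamma_k=\infty$ would make $\theta^k_i$ converge to that constant, contrary to the rule for $a_i^k$. So there are arbitrarily large $k$ with $u_i^k<0\le u_i^{k+1}$, and for these $u_i^{k+1}\le\rho_k(1-p_i)$. It follows that $u^k_i\in I_\varepsilon$ for all large $k$.

In particular, $u^k$ is bounded, and (22) gives

$$u^{k+1}\equiv u^k-p+o(1)\pmod{\mathbb Z^r}.$$

Define probability measures on the torus $\mathbb R^r/\mathbb Z^r$ by letting $\nu_{k+1}$ be $(1-\gamma_k)\nu_k$ plus a mass $\gamma_k$ at $u^k$. Let $\psi$ be a nontrivial character of the torus, and put $\zeta=\psi(-p)$. The assumption on $p$ gives $\zeta\ne1$, and $\psi(u^{k+1})=\zeta\psi(u^k)+o(1)$. The quantity

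$$B_k=\int\psi\,d\nu_k+\frac{\gamma_k\,\psi(u^k)}{1-\zeta}$$

therefore satisfies

$$B_{k+1}=(1-\gamma_k)B_k+o(\gamma_k).$$

Since $\sum\gamma_k=\infty$, we get $B_k\to0$, and hence $\int\psi\,d\nu_k\to0$. Thus $\nu_k$ converges weakly to the uniform measure.

For large $k$, unless $u^k_i$ is within $\varepsilon$ of $-p_i$ modulo 1, we have $a_i^k=1$ exactly when $u_i^k$ lies in the arc $[-p_i,0)$ modulo 1. This arc has length $p_i$, and the exceptional indices have limiting weight at most $2r\varepsilon$. Letting $\varepsilon\to0$ gives the result. ∎
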